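# TWO THEOREMS ON SPONTANEOUS ORGANIZATION IN A PERCEPTRON WITH MANY RESPONSES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Rosenblatt argued that an untaught perceptron with decaying values eventually divides its environment into two coherent classes, with each response carrying one bit. We add lateral inhibition, adaptive thresholds and random gains to his machine, and prove a quantitative theorem for independent stimuli from any distribution in the unit ball.

The number of stimuli required is polynomial in $m$ and $1/\eta$, and independent of the dimension. With probability $1-\eta$, the responses are then nearly balanced for large $m$, and no more redundant than $m$ independent responses. Their mean contrast between classes is at least $2/\pi$ of the best attainable by balanced responses of that redundancy, less $\eta$. No polynomial-time algorithm improves $2/\pi$ unless NP $\subseteq$ BPP. Exact balance costs a further factor $1+3.2/\sqrt m$. In an environment without atoms, it lets each response carry arbitrarily close to one bit.

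---

## 1. EVENTUAL ORGANIZATION VS. ORGANIZATION IN BOUNDED TIME

In 1958 Rosenblatt presented his Class C′ theorem *(ref. 18, Theorem 2)*. It asserts that certain perceptrons, reinforced only by their own responses, settle into a state in which each response splits the environment evenly and places similar stimuli together. His argument was that the system wanders among dichotomies, and that the best ones hold it longest.

Three questions remain after this argument. It does not say how long the wandering lasts. It does not compare the dichotomy held at a finite time with the best one. It also does not prevent all the responses of a large system from reporting the same bit.

Self-instruction in the perceptron was soon taken up by Glushkov *(ref. 8)*, and its descendants now have rigorous theories:

- Versions of online $k$-means approach the stationary points of their cost, with no bound on the quality of the point reached *(ref. 5)*.
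- Self-training finds a nearly optimal classifier in certain two-component mixtures, if it starts from a fairly accurate one *(ref. 7)*.
- Linear Hebbian learning converges globally at a known rate, but finds a principal component rather than a classification *(ref. 3)*.

For a single dichotomy of a stored data set, with no requirement of balance, semidefinite programming attains $2/\pi$ of the optimum *(refs. 11, 13)*.

We know of no earlier self-reinforcing rule with binary responses that has a global guarantee, in polynomial time, in every bounded environment. Theorem 2 supplies one and addresses all three questions.

## 2. THE IMPORTANCE OF DISTINCT RESPONSES

A second response is useful only if it reports something that the first does not. Spectral hashing *(ref. 21)* accordingly asks for balanced, uncorrelated bits that respect similarity, and treats this NP-hard problem by a spectral relaxation.

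The usual neural device for keeping responses apart is learned lateral inhibition *(ref. 6)*. Pehlevan, Chklovskii and their coworkers derived such networks from min-max problems, including problems with bounded output covariance or bounded activity *(refs. 14, 15, 19)*. Our network belongs to this family.

The proof borrows four further ideas:

- A semidefinite program can be solved in factored form *(ref. 2)*, and approximate second-order stability then implies near optimality *(ref. 12)*.
- The noise of a learning rule can drive it from unstable equilibria *(refs. 4, 16)*.
- Rounding by a random hyperplane, as in the work of Rietz, Goemans and Williamson, and Nesterov *(ref. 13)*, retains the fraction $2/\pi$.
- Weak global correlation keeps a rounded solution nearly balanced *(ref. 17)*.

The new part is the global finite-time analysis of the nonlinear network, with excitation and inhibition learning together from one stimulus at a time.

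## 3. THE NORMALIZED POOL AND ITS GROWTH LAWS

A stimulus is identified with the vector $X\in\mathbb R^N$ of signals it produces in the association units. Successive stimuli are independent, with a common distribution, and $|X|\le1$. Matrices carry the Frobenius norm and inner product unless otherwise stated.

There are $r$ source-sets, whose values form the rows of an $r\times N$ matrix $V$. They feed a pool of $r$ cells, with thresholds $b\in\mathbb R^r$ and a symmetric matrix $M\succeq0$ of lateral inhibitions. Given the input $y=VX-b$, the activity $u$ of the pool is the maximizer in

$$\varphi(y,M)=\max_{|u|\le1}\Big\{\langle u,y\rangle-\tfrac12u^TMu+\varepsilon\sqrt{1-|u|^2}\Big\}.\tag{1}$$

The maximizer is unique and interior, and satisfies

$$(M+aI)u=y,\qquad a=\varepsilon/\sqrt{1-|u|^2}.\tag{2}$$

Thus $a$ is a divisive inhibition shared by the pool.

At each presentation, fresh gains $(g_0,g)$ are drawn uniformly from the sphere in $\mathbb R^{1+r}$ whose radius makes $E|g_0|=1$. One binary unit gives the response

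$$R=\operatorname{sign}\big(\langle g,u\rangle+g_0\sqrt{1-|u|^2}\big).$$

The growth laws are

$$\begin{aligned}
V&\leftarrow V+\delta\,(R\,gX^T-V),\\
b&\leftarrow b+K\delta\,(u-\varepsilon b),\\
M&\leftarrow M+\tfrac12K\delta\,(uu^T-h(M)),
\end{aligned}\qquad h(M)=\tfrac1m M(M+\varepsilon I)^{-1}+\varepsilon M.\tag{3}$$

The first is Rosenblatt's second growth law, with reinforcement $Rg_i$ for source-set $i$.

Given a positive integer $m$ and $0<\eta<1$, we take

$$\varepsilon=\Big(\frac{\eta}{100m}\Big)^2,\quad r=\lceil\varepsilon^{-6}\rceil,\quad K=\varepsilon^{-C_1},\quad k=\lceil\varepsilon^{-C_2}\rceil,\quad\delta=k^{-8},\quad T=2k^{15}.$$

Here $C_1$, and then $C_2$, are sufficiently large absolute constants.

For such $r$, comparison with a Gaussian vector gives $3/2\le Eg_0^2\le\pi/2$, so $|g|\le2\sqrt r$. By rotational symmetry, given the state and the stimulus,

$$E[Rg]=u,\qquad\operatorname{Cov}(Rg)=(Eg_0^2)I-uu^T\succeq\tfrac12I.\tag{4}$$

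A state is *admissible* if $\|V\|\le2\sqrt r$, $|b|\le1/\varepsilon$, $M\succeq0$ and $\operatorname{tr}M\le1/\varepsilon$. These states form a convex set containing zero. The laws (3) preserve it, because $\varepsilon M\preceq h(M)\preceq 2M/\varepsilon$ and $K\delta\le\varepsilon$.

## 4. ORGANIZATION OF THE RESPONSE UNITS

Any number of output units may be attached to the pool, and they do not affect learning. We describe a unit with output $\pm1$ by its *response* $s(x)\in[-1,1]$, the mean output for the stimulus $x$. The response is *balanced* if $Es(X)=0$.

Fix a state, and put $v(x)=(1-\eta/3)\,u(x)$. We use three kinds of unit.

A *plain unit* has a permanent gain vector $g$, drawn from the standard Gaussian distribution in $\mathbb R^r$. Its output is

$$\operatorname{sign}\big(\langle g,v(x)\rangle+\nu\sqrt{1-|v(x)|^2}\big),$$

where $\nu$ is its own standard Gaussian noise. Call its response $s_g$, and its mean output $\beta_g=Es_g(X)$.

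A *trimmed unit* replaces this output by $-\operatorname{sign}\beta_g$ with probability $|\beta_g|/(1+|\beta_g|)$. Its response

$$s'_g=\frac{s_g-\beta_g}{1+|\beta_g|}$$

is balanced. We use the exact $\beta_g$. If it is estimated by averaging the unit's outputs, $s'_g$ changes uniformly by at most three times the error of the estimate.

A *frozen unit* is a trimmed unit made deterministic. Divide $\mathbb R^N$ into a cubic grid, and let $j(x)\in\mathbb Z^N$ index the cell containing $x$. The unit draws permanent independent uniform numbers $\omega_0,\dots,\omega_N\in[0,1]$. It outputs $+1$ when the fractional part of $\omega_0+\sum_i\omega_ij_i(x)$ is at most $(1+s'_g(x))/2$. These fractional parts are uniform, and pairwise independent between cells.

Let $p$ be the largest probability of a cell. If the environment has no atoms, $p\to0$ as the grid is refined.

## 5. TWO MEASURES OF CORRELATION

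The *contrast* of a response is

$$Q(s)=|\operatorname{Cov}(s(X),X)|^2.$$

Measure the similarity of two stimuli by $\langle X,X'\rangle$. For a balanced response, $Q(s)$ is half the difference between the mean similarity within classes and the mean similarity between them. It is our quantitative form of the criterion in Rosenblatt's theorem.

A *population* $\Pi$ is a probability distribution over responses, and $Q(\Pi)$ is its mean contrast. Its *redundancy* is

$$\operatorname{Red}(\Pi)=\sup_{E\phi(X)^2\le1}\ E_{s\sim\Pi}\big(E[s(X)\phi(X)]\big)^2.$$

This measures the largest share of the population's output devoted to a single feature $\phi$. It equals the operator norm of the kernel $E_\Pi\, s(x)s(x')$ on $L^2$ of the environment.

Two units drawn independently from $\Pi$ have $E(E[ss'])^2\le\operatorname{Red}(\Pi)$. By Bessel's inequality, $m$ balanced, pairwise independent outputs, equally weighted, have redundancy at most $1/m$. Our standard of comparison is

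$$Q_m=\sup\{Q(\Pi):\ \text{all responses of }\Pi\text{ are balanced},\ \operatorname{Red}(\Pi)\le1/m\}\le1.$$

The competing responses may be arbitrary measurable functions. In particular, $Q_1$ is the contrast of the best balanced dichotomy.

We shall use one standard fact about kernels. Let $A$ be positive semidefinite, and let $B(x,x')=E_f f(x)f(x')$ for a random function $f$, with $B(x,x)\le1$. Then their pointwise product satisfies

$$\|A\circ B\|_{\rm op}\le\|A\|_{\rm op}.\tag{5}$$

Indeed, $\langle\phi,(A\circ B)\phi\rangle=E_f\langle f\phi,A(f\phi)\rangle\le\|A\|_{\rm op}E\phi^2$.

## 6. THE LIMITS OF SPONTANEOUS ORGANIZATION

Decay alone does not suffice. Let $X=(0.8\sigma,\,0.6U)$, where $U$ is uniform on $[-1,1]$ and the independent sign $\sigma$ is positive with a small probability $q$. Any two stimuli satisfy $\langle\sigma X,\sigma'X'\rangle\ge0.28$.

Run any of Rosenblatt's three growth laws, from zero values and without response noise. By induction, the difference of the two source-sets is, up to a fixed sign, a positive combination of the past vectors $\sigma X$. Every response is therefore $\sigma$ or $-\sigma$ forever. As $q\to0$, the contrast and the joint information of all the responses tend to zero, although $\operatorname{sign}U$ is balanced and has contrast $0.09$.

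There is also a ceiling that applies to every efficient machine.

**THEOREM 1.** *Fix $m$ and $\kappa>0$. Unless NP $\subseteq$ BPP, no randomized algorithm, given a finite environment and $\eta$, can in time polynomial in the input size and $1/\eta$ always produce a response of expected contrast at least $(2/\pi+\kappa)Q_m-\eta$. This remains true for environments symmetric about the origin.*

This is a short consequence of a theorem of Briët, Regev and Saket *(ref. 1, Theorem 1.3)*. Given $x_1,\dots,x_n$, it is NP-hard to approximate

$$B=\max_{|w|\le1}\Big(\sum_i|\langle w,x_i\rangle|\Big)^2=\max_{t\in[-1,1]^n}\Big|\sum_it_ix_i\Big|^2$$

within any constant factor above $2/\pi$.

Scale so that $\frac12\le\max|x_i|\le1$, which gives $B\ge\frac14$. Let $X=\pm e_l\otimes x_i$, with the sign, $l\le m$ and $i\le n$ uniform. Every response has contrast at most $B/(mn^2)$.

Take an optimal $w$ and a uniform $\sigma\in\{\pm1\}^m$. The responses $\operatorname{sign}\langle\sigma\otimes w,x\rangle$, with $\operatorname{sign}0=0$, are balanced and attain this bound. Their redundancy is at most $1/m$, by the Cauchy–Schwarz inequality on each of the $m$ blocks. Hence $Q_m=B/(mn^2)$.

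Run the supposed algorithm with $\eta=\kappa/(8mn^2)$. The contrast it obtains never exceeds $Q_m$, and has mean at least $(2/\pi+\kappa/2)Q_m$. It is therefore at least $(2/\pi+\kappa/4)Q_m$ with probability at least $\kappa/4$. The best of $O(1/\kappa)$ runs approximates $B$ within a factor above $2/\pi$, which proves the theorem.

## 7. THE ORGANIZATION THEOREM

**THEOREM 2.** *Let the stimuli be independent, with any common distribution in the unit ball of $\mathbb R^N$. Start the system (3) in any admissible state. The time $T$ is at most $(100m/\eta)^C$ for an absolute constant $C$. For each $t\ge T$, with probability at least $1-\eta$, the state at time $t$ has the following properties.*

*(a) The population of plain units has*

$$\operatorname{Red}\le\frac1m,\qquad Q\ge\frac2\pi\,Q_m-\eta,\qquad E\beta_g^2\le\frac{0.37}{m}.$$

*(b) The trimmed units are exactly balanced, and their population has*

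$$\operatorname{Red}\le\frac1m,\qquad Q\ge\frac2\pi\cdot\frac{Q_m}{1+3.2/\sqrt m}-\eta.$$

*(c) The frozen units satisfy the contrast bound in (b), and have redundancy at most $1/m+p$. Averaged over the draw of the units, one unit carries at least $1-p$ bits about the stimulus, and $n$ units together carry at least $-\log_2(2^{-n}+1/m+p)$ bits.*

**COROLLARY.** *In such a state, draw $m$ trimmed units. Given their correlation matrix, their outputs can be randomly modified to give $m$ exactly balanced, pairwise independent outputs, with expected mean contrast at least $10^{-5}Q_m-\eta$.*

The proof has four parts:

1. We construct a potential that increases along the mean motion.
2. We show that the system soon visits a stable state, and that the potential then hardly falls.
3. We show that every stable state has high potential.
4. We show that high potential gives good responses.

### The potential

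Write $\theta=(b,M)$ and $w=(V,\theta)$. Put

$$\psi(M)=\tfrac1m\big(\operatorname{tr}M-\varepsilon\log\det(I+M/\varepsilon)\big)+\tfrac\varepsilon2\|M\|^2,$$

$$F(w)=E\varphi(VX-b,M)-\tfrac12\|V\|^2+\tfrac\varepsilon2|b|^2+\tfrac12\psi(M).$$

Then $\nabla\psi=h$. With $Z=E[uX^T]$ and $\Sigma=E[uu^T]$, the partial gradients are

$$F_V=Z-V,\qquad F_b=\varepsilon b-Eu,\qquad F_M=\tfrac12(h(M)-\Sigma).\tag{6}$$

Note that $\|Z\|\le1$ and $\operatorname{tr}\Sigma\le1$. By (4), the growth laws take the form

$$w_{t+1}=w_t+\delta\,(f(w_t)+\xi_t),\qquad f=(F_V,\,-KF_\theta),$$

where $\xi_t$ has conditional mean zero.

Differentiating (2) gives $\dot u=G^{-1}(\dot y-\dot Mu)$ and $\dot a=a^3\langle u,\dot u\rangle/\varepsilon^2$, where

$$G=M+aI+a^3uu^T/\varepsilon^2\succeq\varepsilon I.$$

The second derivative of $F$ in the direction $(H,\dot b,\dot M)$ is therefore

$$E\max_{c\in\mathbb R^r}\big\{2\langle c,HX-\dot b-\dot Mu\rangle-c^TGc\big\}-\|H\|^2+\varepsilon|\dot b|^2+\tfrac12\psi''[\dot M].\tag{7}$$

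In an eigenbasis of $M$, with eigenvalues $M_i$,

$$\psi''[\dot M]=\sum_{i,j}\Big(\frac{\varepsilon}{m(M_i+\varepsilon)(M_j+\varepsilon)}+\varepsilon\Big)\dot M_{ij}^2.\tag{8}$$

In particular, $F_{\theta\theta}\succeq(\varepsilon/2)I$.

Equation (2) gives $a|u|\le|y|$ and $a^2=\varepsilon^2+a^2|u|^2$, so $a\le\varepsilon+|y|$. Further differentiation produces only products of quantities already bounded by powers of $1/\varepsilon$. Hence $F$ and its first three derivatives are bounded on admissible states by some $L=\varepsilon^{-C}$. The bound does not involve $N$, because $V$ enters $\varphi$ only through $VX$.

Choose $C_1$ so that $K\ge16L^2/\varepsilon^2$, and define the potential

$$\Lambda=F-\frac4\varepsilon|F_\theta|^2.$$

Using $F_{\theta\theta}\succeq(\varepsilon/2)I$, we obtain

$$\langle\nabla\Lambda,f\rangle\ge|F_V|^2+3K|F_\theta|^2-\frac{8L}\varepsilon|F_V||F_\theta|\ge\tfrac12|\nabla F|^2.\tag{9}$$

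### Arrival at a stable state

Put $\zeta=\varepsilon^2/r$. Call a state *stable* if $|\nabla F|\le\zeta$ and, for every $H$, the minimum of (7) over $(\dot b,\dot M)$ is at most $\zeta\|H\|^2$.

**LEMMA 1.** *From any admissible start, with probability at least $1-\eta$, there is a time $j\le T$ at which $w_j$ is stable and $\Lambda(w_T)\ge\Lambda(w_j)-\varepsilon$.*

*Proof.* Write $A\lesssim B$ for $A\le\varepsilon^{-C}B$, with $C$ absolute and independent of $C_2$. By (9) and Taylor's formula,

$$\Lambda(w_{t+1})-\Lambda(w_t)\ge\tfrac\delta2|\nabla F(w_t)|^2+\delta\langle\nabla\Lambda(w_t),\xi_t\rangle-\varepsilon^{-C}\delta^2.\tag{10}$$

We have $\delta^2T=2/k$. The last terms of (10) therefore sum to $\lesssim1/k$ in magnitude, and the middle terms form a martingale of variance $\lesssim1/k$. By Doob's inequality, except with probability $\lesssim1/k$, we have $\Lambda(w_T)\ge\Lambda(w_j)-\varepsilon$ for all $j\le T$.

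It remains to find a stable time. Take $j$ uniformly in $\{0,\dots,T/2-1\}$, independently of the process, and put $n=k^9$. Summing (10) gives $\delta\sum_{t<T}E|\nabla F(w_t)|^2\lesssim1$. Consequently

$$E|\nabla F(w_{j+i})|^2\lesssim k^{-7}\qquad(0\le i\le n).$$

So the first condition of stability fails at $j$ with probability $\lesssim k^{-7}$.

Let $E_j$ denote expectation given $j$ and the history up to $j$, and put

$$\Delta_j=\max_{i\le n}E_j|w_{j+i}-w_j|^2.$$

Separating drift from noise gives

$$\Delta_j\lesssim n\delta^2\sum_{i<n}E_j|\nabla F(w_{j+i})|^2+n\delta^2,\qquad\text{so}\qquad E\Delta_j\lesssim k^{-5}.$$

We shall show that $\Delta_j\gtrsim k^{-4}$ whenever the second condition fails at $w_j$. Markov's inequality then bounds the probability of this failure by $\lesssim1/k$, and a large $C_2$ finishes the proof.

*An unstable direction.* At $w_j$, define for $\lambda\ge0$

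$$S(\lambda)=F_{VV}-F_{V\theta}\big(F_{\theta\theta}+(\lambda/K)I\big)^{-1}F_{\theta V}.$$

Failure of the second condition means that the top eigenvalue of $S(0)$ exceeds $\zeta$. The top eigenvalue of $S(\lambda)$ is continuous, nondecreasing and at most $L$. Hence $S(\lambda)H=\lambda H$ for some $\lambda\in(\zeta,L]$ and some $H$ with $\|H\|=1$.

Put $\dot\theta=-(F_{\theta\theta}+(\lambda/K)I)^{-1}F_{\theta V}H$ and $\ell=(H,-\dot\theta/K)$. Then $\nabla^2F\,(H,\dot\theta)=\lambda\ell$. The Jacobian of $f$ is $\operatorname{diag}(I,-KI)\nabla^2F$, so $\ell$ is a left eigenvector of it, with eigenvalue $\lambda$. Also $|\ell|\lesssim1$.

*Noise in that direction.* By (7),

$$0<\lambda\le F_{VV}[H,H]\le\varepsilon^{-1}E|HX|^2-1.$$

Thus $E|HX|^2\ge\varepsilon$. Given the state and the stimulus, the update of $\theta$ is deterministic. Therefore (4) shows that, at every subsequent state, $\langle\ell,\xi_t\rangle$ has conditional variance at least $\frac12E|HX|^2\ge\varepsilon/2$.

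*Escape.* The quantity $q_i=\langle\ell,w_{j+i}-w_j\rangle$ satisfies

$$q_{i+1}=(1+\delta\lambda)q_i+\delta\big(\langle\ell,f(w_j)\rangle+e_i+\langle\ell,\xi_{j+i}\rangle\big),\qquad|e_i|\lesssim|w_{j+i}-w_j|^2.$$

With $\gamma=(1+\delta\lambda)^{-1}$, this gives

$$\gamma^nq_n=c_0+W+\delta\sum_{i<n}\gamma^{i+1}e_i,\qquad W=\delta\sum_{i<n}\gamma^{i+1}\langle\ell,\xi_{j+i}\rangle,\tag{11}$$

where $c_0$ is known at time $j$.

Let $\sigma^2=\delta^2\sum_{i<n}\gamma^{2i+2}$. Since $\lambda\le L$ and $n\ge1/\delta$, we have $\sigma^2\gtrsim\delta$. The variance bound gives $E_jW^2\gtrsim\sigma^2$, and Azuma's inequality gives $E_jW^4\lesssim\sigma^4$. Since $E_jW=0$, Hölder's inequality yields

$$E_j|c_0+W|\ge\tfrac12E_j|W|\ge\frac{(E_jW^2)^{3/2}}{2(E_jW^4)^{1/2}}\gtrsim\sqrt\delta=k^{-4}.$$

On the other hand, $\delta\sum_i\gamma^{i+1}\le1/\zeta$ and $|q_n|\lesssim1$, while $\gamma^n\le e^{-k\zeta/2}\le k^{-5}$. So (11) gives $k^{-4}\lesssim\Delta_j+k^{-5}$. For large $C_2$, this is the required bound. ∎

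### Stable states have high potential

The idea is that some direction in the pool is almost unused. If a much better population existed, one of its responses could grow in that direction, however the inhibition adapted.

**LEMMA 2.** *At an admissible stable state, $2\Lambda\ge Q_m-2\sqrt\varepsilon$.*

*Proof.* Work in an eigenbasis of $M$, ordered so that $\Sigma_{11}\le1/r$. By (6),

$$|h(M_i)-\Sigma_{ii}|\le2\zeta\quad\text{for all }i.$$

It follows that $M_1\le2\varepsilon^5$ and $\operatorname{tr}h(M)\le2$. Also $\|V\|\le2$, so $a\le2/\varepsilon$. Hence

$$EG_{11}\le M_1+Ea+8\varepsilon^{-5}\Sigma_{11}\le Ea+9\varepsilon.$$

Let $s$ be any balanced response. Put $\mu=E[sX]$ and $z=E[su]$, so that $Q(s)=|\mu|^2$. In (7), take $H=e_1\mu^T$, and bound the maximum from below by the choice $c=s(X)e_1$. The term linear in $\dot b$ vanishes because $Es=0$.

Keep only the first row and column of $\dot M$ in (8), and write

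$$d_i=\frac{\varepsilon}{m(M_i+\varepsilon)(M_1+\varepsilon)}+\varepsilon.$$

For every $(\dot b,\dot M)$, expression (7) is then at least

$$|\mu|^2-EG_{11}-2\sum_i\dot M_{1i}z_i+\tfrac12d_1\dot M_{11}^2+\sum_{i>1}d_i\dot M_{1i}^2.$$

Minimizing over $\dot M$ and using stability, we obtain

$$Q(s)\le Ea+10\varepsilon+\frac{z_1^2}{d_1}+\sum_i\frac{z_i^2}{d_i}.$$

Now average over a balanced population of redundancy at most $1/m$. The definition of redundancy, applied to the feature $u_i$, gives $E_\Pi z_i^2\le\Sigma_{ii}/m$. Moreover $d_i\ge\varepsilon$, and

$$\Sigma_{ii}\le h(M_i)+2\zeta\le(1+M_1/\varepsilon)M_id_i+2\zeta.$$

With $\tau=\operatorname{tr}M/m$, we conclude that

$$Q_m\le Ea+(1+\varepsilon)\tau+13\varepsilon,\qquad\text{so}\qquad Ea+\tau\ge Q_m-14\varepsilon.\tag{12}$$

Next we compare $Ea+\tau$ with $F$. From (2),

$$\langle u,y\rangle=u^TMu+a-\varepsilon^2/a,\qquad\varphi=a+\tfrac12u^TMu.$$

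Together with (6), these give

$$2F=Ea+E[\varepsilon^2/a]+\psi(M)+\langle V,F_V\rangle+\langle b,F_b\rangle\ge Ea+\psi(M)-\varepsilon.$$

By $\log(1+t)\le t/\sqrt{1+t}$ and the Cauchy–Schwarz inequality,

$$\psi(M)\ge\tau-\sqrt{\varepsilon\tau\operatorname{tr}h(M)}\ge(1-\sqrt\varepsilon)\tau-\tfrac12\sqrt\varepsilon.$$

Combining these with (12), we get $2F\ge Q_m-\frac32\sqrt\varepsilon-15\varepsilon$. Since $2F-2\Lambda\le8\zeta^2/\varepsilon\le\varepsilon$ and $\varepsilon\le10^{-4}$, the lemma follows. ∎

Apply Lemma 1 to the last $T$ steps before time $t$. With Lemma 2, it shows that with probability at least $1-\eta$,

$$2\Lambda(w_t)\ge Q_m-3\sqrt\varepsilon.\tag{13}$$

### High potential gives good responses

**LEMMA 3.** *At a state satisfying (13), the matrix $Y=\operatorname{Cov}(v(X),X)$ and the activity $v$ obey*

$$\|Y\|^2\ge Q_m-\eta,\qquad E[vv^T]\preceq I/m,\qquad|Ev|^2\le16\varepsilon.$$

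*Proof.* Since $\psi$ is $\varepsilon$-strongly convex and $\psi(0)=0$, we have $\psi(M)\le\langle M,h(M)\rangle-\frac\varepsilon2\|M\|^2$. By (1) and (6),

$$\begin{aligned}2F&\le2\langle V,Z\rangle-\|V\|^2+2\varepsilon-2\langle b,Eu\rangle+\varepsilon|b|^2-\langle M,\Sigma\rangle+\psi(M)\\&\le\|Z\|^2+2\varepsilon+2\langle\theta,F_\theta\rangle-\tfrac\varepsilon2|\theta|^2.\end{aligned}$$

Using $2\langle\theta,F_\theta\rangle\le\frac\varepsilon4|\theta|^2+\frac4\varepsilon|F_\theta|^2$, we get

$$2\Lambda+\frac\varepsilon4|\theta|^2+\frac4\varepsilon|F_\theta|^2\le\|Z\|^2+2\varepsilon.$$

With (13) and $\|Z\|\le1$, this yields

$$\|Z\|^2\ge Q_m-4\sqrt\varepsilon,\qquad\varepsilon|\theta|\le\sqrt{8\varepsilon},\qquad|F_\theta|\le\sqrt{\varepsilon/2}.$$

By (6), $|Eu|\le4\sqrt\varepsilon$ and $\Sigma\preceq(1/m+5\sqrt\varepsilon)I$. Also

$$\|\operatorname{Cov}(u,X)\|^2\ge\|Z\|^2-2|Eu|\ge Q_m-12\sqrt\varepsilon.$$

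Now use $v=(1-\eta/3)u$ and $\sqrt\varepsilon=\eta/(100m)$. ∎

*Proof of (a).* The kernel $A(x,x')=\langle v(x),v(x')\rangle$ has the same nonzero eigenvalues as $E[vv^T]$, so $\|A\|_{\rm op}\le1/m$. The formula for the signs of two correlated Gaussian variables gives

$$E_g\,s_g(x)s_g(x')=\tfrac2\pi\arcsin A(x,x')=\sum_{j\ge1}c_jA(x,x')^j,$$

where $c_j\ge0$, $\sum c_j=1$ and $c_1=2/\pi$. By (5), every pointwise power of $A$ has norm at most $1/m$. This proves the redundancy bound. Testing against the constant function gives

$$E\beta_g^2\le\tfrac2\pi|Ev|^2+\frac{1-2/\pi}{m}\le\frac{0.37}m.$$

Let $\mu_g=\operatorname{Cov}(s_g(X),X)$. Since $E_g[g\,s_g(x)]=\sqrt{2/\pi}\,v(x)$,

$$E_g\langle\mu_g,Y^Tg\rangle=\sqrt{2/\pi}\,\|Y\|^2.\tag{14}$$

The Cauchy–Schwarz inequality gives $E|\mu_g|^2\ge\frac2\pi\|Y\|^2$, and Lemma 3 completes (a).

*Proof of (b).* Trimming centers a response and then shrinks it. Neither operation increases redundancy. The trimmed contrast is $|\mu_g|^2/(1+|\beta_g|)^2$. We may assume $Y\ne0$, and then (14) gives

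$$E\frac{|\mu_g|^2}{(1+|\beta_g|)^2}\ge\frac{(2/\pi)\|Y\|^4}{E\big[|Y^Tg|^2(1+|\beta_g|)^2\big]}.$$

We have $(1+|\beta_g|)^2\le1+3|\beta_g|$ and $E|Y^Tg|^4\le3\|Y\|^4$. The denominator is therefore at most

$$\|Y\|^2\big(1+3\sqrt{1.11/m}\big)\le\|Y\|^2\big(1+3.2/\sqrt m\big).$$

*Proof of (c).* Averaged over the numbers $\omega_i$, a frozen response $\hat s$ equals $s'_g$. By convexity, its mean contrast is no smaller. The errors $\hat s-s'_g$ have variance at most one and are uncorrelated between cells. Hence

$$E_\omega\big(E[\hat s\phi]\big)^2\le\big(E[s'_g\phi]\big)^2+\sum_{\text{cells }D}\big(E[|\phi|1_D]\big)^2\le\big(E[s'_g\phi]\big)^2+p\,E\phi^2.$$

This gives the redundancy bound. With $\phi=1$, it also gives $E_\omega(E\hat s)^2\le p$.

A frozen output is a function of the stimulus, so its information equals its entropy. A sign of mean $\beta$ has entropy at least $1-\beta^2$ bits, which proves the claim for one unit.

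Let $\hat A$ be the kernel of the frozen population. The probability that $n$ independently drawn units all agree on two independent stimuli is

$$E\Big(\frac{1+\hat A(X,X')}2\Big)^n\le2^{-n}+\frac1m+p,$$

by the binomial theorem and (5). Entropy is at least minus the logarithm of the collision probability, and Jensen's inequality averages this over the units. This completes the proof of Theorem 2.

### Proof of the corollary

We combine the factorization method of column selection *(ref. 20)* with Krivine's sine transformation *(ref. 9)*. We may assume $Q_m>\eta$.

Let $s_1,\dots,s_m$ be the trimmed responses, and let $\Gamma$ be the correlation matrix of their outputs. For $t\in\{\pm1\}^m$,

$$t^T\Gamma t\le m+J^2,\qquad J=\sup_{E\phi^2\le1}\sum_i|E[s_i\phi]|.$$

For fixed $\phi$, the sum has mean at most $\sqrt m$, by the redundancy bound. Symmetrization and contraction *(ref. 10, Lemma 6.3 and Theorem 4.12)* cost a factor two each. They bound the root mean square of its largest deviation from the mean by $4\big(E\|\sum_i\pm s_i\|_{L^2}^2\big)^{1/2}\le4\sqrt m$. Hence $EJ^2\le25m$.

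Nesterov's theorem *(ref. 13)*, in dual form, states that for $\Gamma\succeq0$ there is a diagonal matrix $D\succeq\Gamma$ with $\operatorname{tr}D\le\frac\pi2\max_t t^T\Gamma t$. Thus $D_{ii}\ge1$ and $E\operatorname{tr}D\le41m$.

Independently for each $i$, keep output $i$ with probability $D_{ii}^{-1/2}$, and otherwise replace it by a fair sign. The off-diagonal correlations now form the matrix

$$O=D^{-1/2}\Gamma D^{-1/2}-D^{-1},\qquad\|O\|_{\rm op}\le1.$$

The operator norm is submultiplicative under entrywise products. So the entrywise sine $\sin[\pi O/4]$ has norm at most $\sinh(\pi/4)<1$, and there is a Gaussian vector with covariance $I-\sin[\pi O/4]$. Its signs have correlations $-O_{ij}/2$.

At each presentation, use the modified outputs with probability $1/3$, and fresh signs of this Gaussian vector otherwise. The resulting outputs are balanced and uncorrelated, hence pairwise independent. Output $i$ has contrast $Q(s_i)/(9D_{ii})$. By the Cauchy–Schwarz inequality, the expected mean contrast is at least $\big(E\sqrt{Q(s_1)}\big)^2/369$.

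Finally, $|\mu_g|\le2\sqrt{Q(s'_g)}$, and $EQ(s'_g)\le Q_m$ by (b) and the definition of $Q_m$. Hölder's inequality in (14) gives

$$\sqrt{2/\pi}\,\|Y\|^2\le2\big(E\sqrt{Q(s_1)}\big)^{1/2}Q_m^{1/4}\,3^{1/4}\|Y\|.$$

Therefore

$$\big(E\sqrt{Q(s_1)}\big)^2\ge\frac{\|Y\|^4}{12\pi^2Q_m}\ge\frac{Q_m-2\eta}{12\pi^2}.$$

Since $369\cdot12\pi^2<10^5$, the corollary follows.

## 8. SIGNIFICANCE OF THE THEOREM

The growth laws do not change with time, and the machine stores no stimuli. The guarantee holds at every time after $T$ and from every admissible state, so it holds under every stationary law of the system. If the environment is replaced by another, the guarantee returns after $T$ further stimuli. Where Rosenblatt's theorem allows $n$ responses to carry one bit between them, part (c) gives nearly $n$ bits when $1/m$ and $p$ are small compared with $2^{-n}$.

The constant in (a) meets the ceiling of Theorem 1 for every $m$, and the constant in (b) approaches it as $m$ grows. In an environment symmetric about the origin, the responses $(s_g(x)-s_g(-x))/2$ are exactly balanced, with unchanged contrast and no greater redundancy. There the ceiling is met with exact balance for every $m$.

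The result has several limits:

- It concerns an enlarged perceptron, whose inhibitory decay $h(M)$ acts on the pool as a whole.
- The polynomial bounds are far too large for practice, and the analysis assumes exact real arithmetic.
- Part of a frozen unit's bit may describe only the cell in which the stimulus falls. It is the contrast bound that makes the classification meaningful.
- Exact pairwise independence is obtained only by the separate computation in the corollary, and with a poor constant.

We do not know whether a fixed growth law can attain $2/\pi$ with exact balance, for small $m$, in every environment.
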